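# Completing Cross-Task Transfer Matrices Without a Cluster Assumption: A Tight Cubic Bound in the Encoder Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of a cross-task transfer matrix must be evaluated to predict the rest. Entry $(i,j)$ is the best accuracy of a linear classifier for task $j$ on the frozen encoder of task $i$. Yu et al. (2017) propose evaluating $O(n\log^2 n)$ pairs among $n$ tasks, assuming that the tasks form a few clusters. We determine the worst-case cost without that assumption. Suppose the encoders have width $D$, the number of labels is bounded, and the input distributions have bounded densities with respect to a common distribution. For sufficiently small constant root-mean-square error, $\Theta(\min\{n^2,nD^3\})$ evaluations are necessary and sufficient once $D$ exceeds a constant. With $B$-bit features, $B\ge C\log D$, the factor $D^3$ becomes $D^2\min\{B,D\}$. The lower bound comes from a construction that realizes every $n\times n$ off-diagonal pattern of high and low transfer at width $O(n^{1/3})$, with a small absolute gap between the two values. We also give an example of width $O(\log n)$ on which nuclear-norm completion needs $\Omega(n^2)$ entries, although $O(n\log^2n\log\log n)$ suffice with unlimited computation.

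## 1 Introduction

This paper asks how much structure a *transfer matrix* has merely because its entries come from frozen encoders and linear classifiers. Such matrices are used to decide which tasks should share a representation (Yu et al., 2017). Each entry costs a training run, so one would like to evaluate a few entries and infer the others.

Yu et al. threshold the sampled scores into high and low, and complete the resulting binary matrix by a nuclear-norm program. Their bound of $O(n\log^2n)$ entries rests on low rank, which they derive from an assumed partition of the tasks into a few clusters.

**Challenges in Removing the Cluster Assumption** A diverse collection of tasks need not have such a partition. One may still hope that the architecture supplies the missing structure, since each row is generated by only $D$ features. This is true if transfer is scored by least-squares fit, where $O(nD)$ entries suffice (Section 2). Accuracy is harder to analyze for two reasons: (i) each entry is the optimum of a nonconvex problem; and (ii) the encoders and labels are arbitrary functions, so there are no parameters to count.

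**A Verification Based Construction** We treat the classifier's weights as a proof and the encoder's features as randomized tests of that proof. The encoder stores a table, and a task names one bit in it. To maximize accuracy, the classifier must look up that bit correctly. An encoder of width $D$ can then control $\Omega(D^3)$ accuracies independently, and a counting argument shows that this order is optimal.

For boundedly many labels, bounded input densities and small constant error, this has three consequences.

1. With real features, $O(n\log^2n)$ evaluations suffice for all task families exactly when $D=O(\log^{2/3}n)$. At width $n^{1/3}$, sampling saves only a constant factor.
2. Every transfer matrix has approximate rank $2^{O(D)}$, and some need rank $2^{\Omega(D)}$. The program of Yu et al. can need quadratically many entries where nearly linearly many suffice.
3. Under the Learning with Rounding assumption, every polynomial-time method needs $\Omega(n^2)$ evaluations at width $n^a$, for any fixed $a>0$.

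These are worst-case results about recovering the matrix. They do not contradict guarantees that assume clusters, and they do not bound the cost of finding a useful partition.

## 2 Related Work

**Matrix Completion and Task Relations** Chen et al. (2014) analyze nuclear-norm plus $\ell_1$ minimization for partially observed cluster matrices. Hariri (2026) and Yan et al. (2026) obtain the optimal sample size $O(\mu nr\log n)$ for $\mu$-incoherent matrices of rank $r$. Zamir et al. (2018) measure transfer matrices for vision tasks. None of these works derives low rank from the way transfer is measured.

**Inner-Product Models** For $\pm1$ labels $y_j$ on a common input distribution, the least-squares score is $\|P_iy_j\|^2=\langle P_i,y_j\otimes y_j\rangle$. Here $P_i$ projects onto the affine functions of encoder $i$. This matrix has max-norm at most $\sqrt{D+1}$, so $O(nD)$ random entries give any constant error (Srebro and Shraibman, 2005). Representing a typical sign matrix by signs of inner products takes dimension $\Omega(n)$ (Alon et al., 1985). Our width $n^{1/3}$ is possible because the classifier is optimized separately for each pair.

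**Complexity of Shared Representations** The closest work to our upper bound is Aliakbarpour et al. (2024), building on Baxter (2000). They use Warren's theorem to bound the pseudodimension of the best empirical halfspace error, and metalearn a linear map $\mathbb R^d\to\mathbb R^k$ to constant error from $\tilde O(dk^2)$ tasks. We adapt this approach to arbitrary encoders, using the counting method of Goodman and Pollack (1986) and Alon (1986). Cubic exponents already occur in such counts of point configurations. Those counts distinguish configurations that differ in one determinant, however, so they give no lower bound at a constant accuracy gap. That lower bound is our main contribution.

**Proof Systems and Codes** Our construction borrows several ideas. Supplying a table row that is checked by a fingerprint is the Merlin–Arthur protocol for indexing (see Aaronson, 2006). Encoding linear equations by labeled examples is standard in hardness proofs for halfspaces (Guruswami and Raghavendra, 2009). We also use expander codes (Sipser and Spielman, 1996) and local decoding of the Hadamard code (Blum et al., 1993). The additional work is to extract $\Omega(D^3)$ bits using $O(D)$ real variables, with a constant gap and exactly prescribed optima.

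## 3 Methodology

A *task family* consists of $n$ tasks and $n$ encoders on an input space $\mathcal X$. Task $j$ is a distribution $\mathcal D_j$ on $\mathcal X\times[L]$, and encoder $i$ is any measurable map $\phi_i:\mathcal X\to\mathbb R^D$. A *head* is the argmax of $L$ affine functions, with ties broken in a fixed order. The transfer matrix is

$$S_{ij}=\sup_{\text{heads }f}\ \Pr_{(x,y)\sim\mathcal D_j}[f(\phi_i(x))=y].$$

We assume that all input marginals have density at most $\kappa$ with respect to one probability measure $\nu$. Some overlap is necessary: on disjoint domains, width one realizes every matrix with entries in $\{1/2,1\}$.

The family has *precision* $B\ge1$ if all features are integers of absolute value at most $2^B$. We write $B=\infty$ for real features, and set

$$\Lambda=D^2\min\{B,D\},\qquad \operatorname{err}(X,S)=\|X-S\|_F/n.$$

An algorithm knows $n,D,B,L,\kappa$ and accesses the family only by evaluating entries of $S$.

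### 3.1 Estimating the Transfer Matrix

Appendix A constructs a finite set $\mathcal M$, depending only on these parameters and $\varepsilon$, that contains a matrix within error $\varepsilon/4$ of every transfer matrix.

> **Algorithm 1: Completion over a cover**
>
> **Input:** a budget $T$. **Output:** an estimate $\hat S$.
>
> 1. Evaluate $T$ independent, uniformly random entries.
> 2. Return the member of $\mathcal M$ with least squared error on the answers.

The following theorem is proved in Appendix A.

**Theorem 3.1.** *Fix $L,\kappa$ and $\varepsilon\in(0,1)$. There is a constant $C=C(L,\kappa,\varepsilon)$ such that, for every task family:*

1. *Algorithm 1 with $T\ge Cn\Lambda$ achieves $\operatorname{err}(\hat S,S)\le\varepsilon$ with probability at least $1-e^{-n}$, even if each answer is perturbed by up to $\varepsilon/8$.*
2. *$S$ is within error $\varepsilon$ of a matrix with at most $2^{CD}$ distinct columns.*

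Thus $O(n)$ evaluations suffice at any fixed width. Algorithm 1 is not computationally efficient, and Section 4.2 gives evidence that this is unavoidable.

### 3.2 Realizing Arbitrary Transfer Patterns

Fix the absolute constants

$$\delta=10^{-8},\qquad \gamma=\delta/64,\qquad \bar s=19/32-\gamma.$$

We have not optimized them. A family *realizes* $A\in\{\pm1\}^{n\times n}$ if its tasks have balanced, deterministic binary labels on one common finite input distribution, and

$$S_{ii}=1,\qquad S_{ij}=\bar s+\gamma A_{ij}\quad(i\ne j).$$

In particular, every encoder solves its own task perfectly.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. If $D\ge C$ and $C\log D\le B\le\infty$, then every $A\in\{\pm1\}^{n\times n}$ with at most $c\Lambda$ distinct columns is realized at width $D$ and precision $B$.*

The off-diagonal entries take only two values, so even an exact evaluation reveals at most one bit.

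**Corollary 3.3.** *Let $D,B$ be as in Theorem 3.2, and let $n\ge4$. For an absolute constant $c'>0$, every adaptive randomized algorithm making at most $c'\min\{n^2,n\Lambda\}$ exact evaluations has error at least $\gamma/2$, with probability at least $1/2$, on some family with $L=2$ and $\kappa=1$.*

*Hence, for fixed $L\ge2$, $\kappa\ge1$ and $0<\varepsilon<\gamma/2$, the number of evaluations needed for error $\varepsilon$ with probability $2/3$ is*

$$\Theta\big(\min\{n^2,\ nD^2\min\{B,D\}\}\big).$$

The proofs are in Appendices B–D. They also show that the least width realizing all $n\times n$ sign matrices is $\Theta(n^{1/3})$. Theorem 3.2 gives sufficiency. Conversely, realizing all patterns forces $\Omega(n^2)$ evaluations, so Theorem 3.1 gives $D^3=\Omega(n)$.

## 4 Examples

### 4.1 Failure of Low-Rank Completion

Given a binary matrix $Y$ observed on a set $\Omega$, Yu et al. solve

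$$\min_{X,E}\ \|X\|_*+\lambda\|E\|_1\quad\text{subject to}\quad P_\Omega(X+E)=P_\Omega(Y),\tag{1}$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero. Let $Y^*_{ij}=\mathbf 1[S_{ij}>\bar s]$ be the true pattern of high transfer.

**Theorem 4.1.** *For every sufficiently large $n=2^k$, the Hadamard matrix $W_{zu}=(-1)^{\langle z,u\rangle}$, $z,u\in\{0,1\}^k$, is realized at width $O(\log n)$ and precision $O(\log\log n)$. For this family:*

1. *Every $X$ of rank less than $n/2$ has $\operatorname{err}(X,S)\ge\gamma/2$.*
2. *For every $\lambda>0$, every $\Omega$ and every binary input $Y$, each solution $\hat X$ of (1) satisfies $\operatorname{err}(\hat X,Y^*)\ge\frac12-\sqrt{|\Omega|}/n$.*
3. *For every fixed $\varepsilon>0$, thresholding the output of Algorithm 1 recovers $Y^*$ to error $\varepsilon$ from $O(n\log^2n\log\log n)$ evaluations, with probability at least $1-e^{-n}$.*

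Part 1 shows that the exponential in Theorem 3.1 is necessary. The constant matrix $1/2$ has error exactly $1/2$, so by part 2, program (1) gains asymptotically nothing from $o(n^2)$ entries.

### 4.2 Failure of Polynomial-Time Completion

We use the following form of the Learning with Rounding assumption (Banerjee et al., 2012). There is a polynomially bounded, efficiently computable even modulus $Q=Q(m)$ such that, for a uniform secret $z\in\mathbb Z_Q^m$, any polynomial number of samples

$$\big(u,\ \lfloor 2(\langle z,u\rangle\bmod Q)/Q\rfloor\big),\qquad u\text{ uniform in }\mathbb Z_Q^m,$$

are computationally indistinguishable from samples with independent fair bits in the second position.

**Theorem 4.2.** *Under this assumption, for every fixed $a>0$, no polynomial-time algorithm using at most $n^2/8$ evaluations achieves error below $\gamma/2$ with probability $2/3$ on all families of width at most $n^a$, for all large $n$. This holds even with $L=2$, $\kappa=1$ and precision $O(\log n)$.*

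Without the time limit, $O(n^{1+2a}\log n)$ evaluations suffice for these families. Both theorems of this section are proved in Appendix D.

## 5 Conclusion

We determined the worst-case cost of completing a transfer matrix to small constant error, for boundedly many labels and bounded input densities. The results show that (i) fixed encoder width alone makes the cost linear in the number of tasks; (ii) the cost per task is cubic in the width for real features, until it reaches order $n$; and (iii) low-rank completion can be far from this optimum.

Our examples have a tiny gap $\gamma$, their optimal heads have very large weights, and their encoders are designed rather than trained. It remains open to find the dependence on the error, the exponent for large accuracy gaps, and the corresponding bounds for regularized heads.

## Appendix A: Proof of Theorem 3.1

Constants in this appendix may depend on $L,\kappa,\varepsilon$. We use three standard facts.

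- **F1.** A class of sets of VC dimension $v$ has Rademacher complexity $O(\sqrt{v/m})$ on $m$ points (Vershynin, 2018, §8.3).
- **F2.** The signs of all square minors of a real matrix $M$ determine the set of sign vectors of its column space. They identify a column basis and its chirotope, and the chirotope determines the covectors (Björner et al., 1999, Ch. 3).
- **F3.** Any $s\ge v$ polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta s/v)^v$ sign patterns in $\{-,0,+\}^s$. This is Warren's theorem in the form of Goldberg and Jerrum (1995).

**Reduction to $O(D)$ inputs.** Let $r_j(x,y)\in[0,\kappa]$ be the density of $\mathcal D_j$ with respect to $\nu$ times counting measure. Then $S_{ij}=\sup_f\mathbb E_\nu\, r_j(x,f(\phi_i(x)))$.

Draw $x_1,\dots,x_m$ independently from $\nu$. Each set $\{f=y\}$ is an intersection of $L-1$ halfspaces, and these sets have VC dimension $O(D)$. Split the expectation over $y$ and apply symmetrization, contraction and F1. For each $(i,j)$, the expected supremum over $f$ of the sampling error is $O(\sqrt{D/m})$.

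Round $r_j$ down to a multiple $\tilde r_j$ of $\varepsilon^2/32$. Let $F_i\subseteq[L]^m$ be the set of labelings that heads induce on $\phi_i(x_1),\dots,\phi_i(x_m)$, and put

$$\tilde S_{ij}=\min\Big\{1,\ \max_{y\in F_i}\frac1m\sum_{l=1}^m\tilde r_j(x_l,y_l)\Big\}.$$

For a suitable $m=O(D)$ we have $\mathbb E|\tilde S_{ij}-S_{ij}|\le\varepsilon^2/16$. All entries lie in $[0,1]$, so some sample gives $\operatorname{err}(\tilde S,S)\le\varepsilon/4$. Column $j$ depends on $j$ only through the table $(\tilde r_j(x_l,y))_{l,y}$, which has $2^{O(D)}$ possible values. This proves part 2.

**Counting.** At precision $B$ there are at most $(2^{B+1}+1)^{mD}=2^{O(D^2B)}$ possible sets $F_i$.

For a bound independent of $B$, write all pairwise differences of a head's $L$ scores at the $m$ inputs as $M\theta$, where $\theta$ lists the head's parameters. The matrix $M$ has $O(D)$ rows and columns, and its entries are affine in the $mD=O(D^2)$ feature values. By F2, the signs of its $2^{O(D)}$ minors determine $F_i$. These minors have degree $O(D)$, so F3 leaves $2^{O(D^3)}$ possibilities.

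Let $\mathcal M$ consist of the matrices $\tilde S$ obtained from all choices of $n$ tables and $n$ possible sets $F_i$. Then $\log|\mathcal M|=O(n\Lambda)$.

**Estimation.** Let $\operatorname{err}_T$ denote root-mean-square error on the sampled entries. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-n}$ every $X\in\mathcal M$ satisfies

$$|\operatorname{err}_T(X,S)^2-\operatorname{err}(X,S)^2|\le\varepsilon^2/16.$$

The two errors then differ by at most $\varepsilon/4$. The choice of $\hat S$ and the triangle inequality give

$$\operatorname{err}_T(\hat S,S)\le\operatorname{err}_T(\tilde S,S)+2\cdot\varepsilon/8\le3\varepsilon/4.$$

Hence $\operatorname{err}(\hat S,S)\le\varepsilon$. ∎

## Appendix B: From Verifiers to Encoders

Let $\mathcal J$ be a finite set, and give each $u\in\mathcal J$ a *name* $\psi_u\in\{\pm1\}^N$. A *form of height $H$* is an affine function on $\mathbb R^d$ whose coefficients, including the constant term, are integers of absolute value at most $H$.

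**Definition.** Let $H\ge\max\{d,2/\delta\}$ be an integer. A *verifier* for $A:\mathcal J\to\{\pm1\}$, with $d$ variables and height $H$, consists of name forms $O_1,\dots,O_N$, an answer form $O_0$, and a finitely supported distribution on tests. A *test* is a list of at most $H$ forms, the first of which is its *flag*. All forms have height $H$.

A point $w$ *passes* a test if all its forms vanish at $w$. Let $\pi(w)$ be the probability of passing. We say that $w$ *names* $u$ if fewer than $\delta N$ indices $x\in[N]$ satisfy $\psi_u(x)O_x(w)\le-1$.

We require that $\pi\le1/2$ everywhere, and that each $u$ has an *honest point* $w_u\in\mathbb Z^d$ with these properties:

- **V1.** $\pi(w_u)=1/2$, $O_x(w_u)=\psi_u(x)$ for $x\in[N]$, and $O_0(w_u)=A(u)$. In every test that $w_u$ fails, the flag's value at $w_u$ is not divisible by $3$.
- **V2.** If $w$ names $u$ and $\pi(w)>1/2-\delta$, then $O_0(w)=A(u)$.
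- **V3.** If $w$ names $u$ and $\pi(w)>1/2-1/H$, then $w=w_u$.

Heads will satisfy equations only approximately, so we first prove a rounding lemma.

**Lemma 1.** *Let $H\ge\max\{d,2\}$. Suppose some forms of height $H$ all have absolute value at most $H^{-4d-4}$ at $w^\circ$. Then they have a common zero $w'$ such that every form of height $H$ changes by at most $H^{-2d-2}$ between $w^\circ$ and $w'$.*

*Proof.* Choose a maximal subset of the forms with independent linear parts, say $r$ of them, and a nonsingular $r\times r$ submatrix $M$ of those linear parts. Then $1\le|\det M|\le r!H^r\le H^{2d}$.

Adjust the corresponding $r$ coordinates of $w^\circ$ to make the chosen forms vanish, and call the result $w'$. By Cramer's rule, each coordinate moves by at most $H^{2d}H^{-4d-4}$. This gives the stated bound on changes.

Every remaining form is constant on the common zero set of the chosen ones. That set contains a point of $(\det M)^{-1}\mathbb Z^d$, so the constant is a multiple of $1/\det M$. Its absolute value is at most $H^{-4d-4}+H^{-2d-2}<H^{-2d}$, so it is zero. ∎

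**Proposition 2.** *Suppose $A_1,\dots,A_n:\mathcal J\to\{\pm1\}$ have verifiers with the same names, $d$ variables and height $H$. For any $u(1),\dots,u(n)\in\mathcal J$, with repetitions allowed, the matrix $A_{ij}=A_i(u(j))$ is realized at width $5d+6$ by integer features of absolute value at most $3^{10}H^3$.*

*Proof.* **Tasks.** An input has one of three types: *check*, *name* or *read*, with probabilities $1/2$, $1/2-\delta/8$ and $\delta/8$. It also contains the following independent variables:

- a fair sign $\xi$ and a uniform index $x\in[N]$;
- for each task $j$, a fair sign $\zeta_j$ and a Bernoulli$(1/4)$ variable $\iota_j$;
- for each encoder, the finite randomness described below.

The *clean label* of task $j$ is $\xi\psi_{u(j)}(x)$ on name inputs and $\xi$ otherwise. Its actual label $y_j$ is the clean label if $\iota_j=1$, and $\zeta_j$ otherwise. These labels are balanced functions of the input.

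**Encoders.** Fix $i$ and put $R=4d+4$. Consider weights $\mathbf w=(t_0,\dots,t_R,w)$ with $w\in\mathbb R^d$. Make each form $\ell$ of verifier $i$ into a linear form $\bar\ell(\mathbf w)$ by multiplying its constant term by $t_R$. Append to every test the *chain forms*

$$t_r-2Ht_{r-1},\qquad 1\le r\le R.$$

The encoder's randomness consists of a test and independent uniform choices of:

- a coefficient in $\{1,4,\dots,3H-2\}$ for its flag;
- a coefficient in $\{3,6,\dots,3H\}$ for each other form;
- a multiplier $K\in\{3,3^2,\dots,3^8\}$.

Let $G(\mathbf w)$ be the combination of the test's linear forms with these coefficients. The features are the label $y_i$ together with the coefficient vector of the linear form

$$\xi t_0+KG(\mathbf w)\ \ \text{(check)},\qquad \xi\bar O_x(\mathbf w)\ \ \text{(name)},\qquad \xi\bar O_0(\mathbf w)\ \ \text{(read)}.$$

The width is $d+R+2=5d+6$. Each feature has absolute value at most $1+3^8(3H^3+9H^2)\le3^{10}H^3$. The feature $y_i$ gives $S_{ii}=1$.

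A head predicts the sign of the displayed form plus a bias, which equals $\theta_+$ or $\theta_-$ according to $y_i$. Fix $j\ne i$ and write $u=u(j)$. Let $\rho_{\rm c},\rho_{\rm n},\rho_{\rm r}$ be the expected products of the prediction and the clean label of task $j$, conditional on the three types. The encoder does not depend on $(\iota_j,\zeta_j)$, so the accuracy is $1/2+\rho/8$, where

$$\rho=\tfrac12\rho_{\rm c}+(\tfrac12-\tfrac\delta8)\rho_{\rm n}+\tfrac\delta8\rho_{\rm r}.$$

It remains to prove that the maximum of $\rho$ is

$$\rho^*=\tfrac34-\tfrac\delta8+\tfrac\delta8A_i(u).$$

**Attaining $\rho^*$.** Take $t_r=(2H)^r$, $w=t_Rw_u$ and zero biases. If $w_u$ passes the test, then $G=0$ and the head predicts $\xi$. Otherwise $G/t_R$ is an integer not divisible by $3$, by V1. Then $|KG|\ge3$, and the prediction does not depend on $\xi$. Thus $(\rho_{\rm c},\rho_{\rm n},\rho_{\rm r})=(1/2,1,A_i(u))$.

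**Bounding every head.** Since $\rho^*\ge3/4-\delta/4$, we are done whenever

$$\rho_{\rm c}\le1/2-\delta/2.\tag{2}$$

*Step 1: the sign of $t_0$.* Conditional on $\iota_i=0$, the bias is independent of $(\xi,K,G)$. If $t_0\le0$, the conditional correlation on check inputs is nonpositive. Then $\rho_{\rm c}\le1/4$ and (2) holds. We may therefore rescale the head so that $t_0=1$.

*Step 2: rounding.* Call a test *near* if all its linear forms, including the chain forms, have absolute value at most $1$ at $\mathbf w$. In any other test, some form has absolute value greater than $1$. Varying its coefficient gives $H$ values of $G$ spaced more than $3$ apart. Hence

$$\Pr[|G|\le1]\le\Pr[\text{near}]+1/H.\tag{3}$$

If a near test exists, the chain gives $t_r\ge2Ht_{r-1}-1\ge Ht_{r-1}$ inductively, so $t_R\ge H^R$. Apply Lemma 1 at $w^\circ=w/t_R$ to the verifier's forms in all near tests. This gives a point $w'$ passing all near tests, so $\Pr[\text{near}]\le\pi(w')$. Whether or not a near test exists, (3) is at most $1/2+1/H$.

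*Step 3: large biases.* For a constant bias $\theta$, the check correlation is at most $\Pr[|KG+\theta|\le1]$. If $|\theta|\le2$, this is at most $\Pr[|G|\le1]$. If $|\theta|>2$, it is at most $1/8$, because $(|\theta|+1)/(|\theta|-1)<3$ permits at most one $K$ for each value of $G$.

Thus, if either $|\theta_+|$ or $|\theta_-|$ exceeds $2$, conditioning on $\iota_i$ gives

$$\rho_{\rm c}\le\tfrac34\cdot\tfrac12\big(\tfrac18+\tfrac12+\tfrac1H\big)+\tfrac14=\tfrac{31}{64}+\tfrac3{8H},$$

and (2) holds.

*Step 4: small biases.* Now let $|\theta_\pm|\le2$. When $|G|>1$, the check prediction is the sign of $G$, which is independent of $\xi$. So $\rho_{\rm c}\le\Pr[|G|\le1]$. By (3), inequality (2) holds unless $w'$ exists and $\pi(w')>1/2-\delta$. Assume both.

By Lemma 1, for every $x\in\{0,\dots,N\}$ with $|O_x(w')|\ge1$, the value $\bar O_x(\mathbf w)$ has the same sign as $O_x(w')$ and absolute value at least $t_R/2>2$. The bias cannot change the corresponding prediction.

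If $w'$ does not name $u$, it follows that $\rho_{\rm n}\le1-2\delta$. Then

$$\rho\le\tfrac12(\tfrac12+\tfrac\delta2)+(\tfrac12-\tfrac\delta8)(1-2\delta)+\tfrac\delta8\le\tfrac34-\tfrac\delta4\le\rho^*.$$

If $w'$ names $u$, then V2 gives $\rho_{\rm r}=A_i(u)$, and it suffices to show $\rho_{\rm c}\le1/2$. When $w'\ne w_u$, this follows from V3 and (3).

When $w'=w_u$, consider a test that $w_u$ fails. The combination of the verifier's forms is a nonzero integer at $w_u$. At $w^\circ$ it differs by at most $H\cdot3H\cdot H^{-2d-2}\le1/2$. The chain forms contribute at most $3HR$ to $|G|$. Therefore $|G|\ge H^R/2-3HR>1$ for every choice of coefficients, and $\rho_{\rm c}\le\pi(w_u)=1/2$. ∎

## Appendix C: Construction of the Verifiers

We need a real code containing many Boolean points, and a way to select one block from a list using few variables.

**Lemma 3.** *For every $k\ge1$ there is an affine space $\mathcal C_k\subset\mathbb R^{16k}$, defined by $k$ forms of height $64k$, such that:*

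1. *Distinct points differ in more than a $10^{-6}$ fraction of their coordinates.*
2. *Every $u\in\{0,1\}^k$ is the prefix of a Boolean point of $\mathcal C_k$.*
3. *Call a point of $\mathcal C_k$ almost Boolean if at most a $10^{-6}$ fraction of its coordinates lie outside $\{0,1\}$. For some $\omega\in\{1,\dots,9^{16k}\}^{16k}$, the map $g\mapsto\langle\omega,g\rangle$ is injective on almost Boolean points.*

*Proof.* Let $P$ be a $k\times16k$ matrix whose columns are independent sums of four uniformly random standard basis vectors. Suppose a kernel vector has support of size $s\ge1$. No row is hit exactly once by the corresponding $4s$ draws, so at least $2s$ draws hit a previously hit row. The probability that this happens for some set of size $s\le16k\cdot10^{-6}$ is at most

$$\sum_s\binom{16k}s2^{4s}\Big(\frac{4s}k\Big)^{2s}\le\sum_s\Big(\frac{4096\,es}k\Big)^s\le\sum_{s\ge1}5^{-s}<1.$$

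Fix a $P$ for which it does not happen. Every fiber of $P$ then satisfies part 1.

The row sums of $P$ total $64k$. By the AM–GM inequality, $P$ takes at most $65^k$ values on Boolean vectors. Some fiber $\mathcal C_k$ therefore contains at least $(2^{16}/65)^k>(16e)^k$ Boolean points. The Sauer–Shelah lemma says that a family shattering no $k$ coordinates has at most $\sum_{l<k}\binom{16k}l\le(16e)^k$ members. So these points shatter $k$ coordinates, and reordering gives part 2.

By part 1, an almost Boolean point is determined by which coordinates are $0$, $1$ or neither. There are thus at most $3^{16k}$ such points. A uniform $\omega$ makes any given pair collide with probability at most $9^{-16k}$, and a union bound gives part 3. ∎

A *selector* is a vector of variables constrained to sum to $1$. We use two elementary families of tests.

- **Selector test for $\alpha$.** Choose a uniform subset $I$ of coordinates. The forms are the flag $\sum_{c\in I}\alpha_c$ and all $\alpha_c$ with $c\in I$. The passing probability is $2^{-|\operatorname{supp}\alpha|}$. This is $1/2$ for a standard basis vector and at most $1/4$ for any other selector.
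- **Boolean test for $g$.** Choose a uniform coordinate $l$ and a uniform $b\in\{0,1\}$. The only form is $g_l-b$. The passing probability is half the fraction of Boolean coordinates.

For a selector $\beta$ indexed by $\mathbb F_2^r$, write $\chi_x(\beta)=\sum_c(-1)^{c\cdot x}\beta_c$.

**Lemma 4 (switch).** *Let $q=2^r\ge2$, let $\beta\in\mathbb R^q$ be a selector, and let $v=(v_c)_{c\in\mathbb F_2^r}$ have blocks in $\mathbb R^\ell$. There is a family of tests using at most $3\ell q+qr$ new variables, including an output block. Each test has $O(\ell+r)$ forms of height $O(\ell q)$, and the passing probability is always at most $1/2$. If $\beta=e_b$, then:*

1. *Passing probability at least $3/8$ forces the output to equal $v_b$.*
2. *Exactly one assignment of the new variables passes with probability $1/2$, and all others pass with probability at most $1/2-1/(2q)$. That assignment is integral if $v$ is, and its failed tests have flag $\pm2$.*

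*Proof.* Put $v^0=v$. For $s=1,\dots,r$, introduce a vector $v^s$ of length $n_s=\ell q/2^s$, with blocks indexed by $(c_{s+1},\dots,c_r)$. The output is $v^r$.

Split $v^{s-1}$ into halves $v^{s-1}_{[0]},v^{s-1}_{[1]}$ according to $c_s$, and write

$$U_s=v^{s-1}_{[0]}-v^{s-1}_{[1]},\qquad V_s=2v^s-v^{s-1}_{[0]}-v^{s-1}_{[1]}.$$

Then $v^s=v^{s-1}_{[b_s]}$ exactly when $V_s=(-1)^{b_s}U_s$.

Let $k_s=\lceil2n_s/q\rceil$. Take a $qk_s\times n_s$ Vandermonde matrix with distinct nodes modulo a prime between $qk_s$ and $2qk_s$, and regard its entries as integers. They are at most $4\ell q$. Any $n_s$ rows are independent modulo the prime, hence over $\mathbb R$. Split the rows into $q$ equal blocks $E_{s,x}$, $x\in\mathbb F_2^r$. Any $q/2$ blocks together have trivial kernel.

Introduce variables $m_{s,x}\in\mathbb R^{k_s}$. The total number of new variables is $\sum_s(n_s+qk_s)\le3\ell q+qr$.

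A test chooses uniform $x\in\mathbb F_2^r$ and $\sigma\in\{\pm1\}$. Its flag is $\chi_x(\beta)-\sigma$, and its other forms impose, for all $s$,

$$m_{s,x}=\sigma E_{s,x}U_s,\qquad m_{s,x+e_s}=\sigma E_{s,x+e_s}V_s.$$

For each $x$, at most one $\sigma$ passes. Call $x$ *good* if one does. The passing probability is half the fraction of good $x$.

Suppose $\beta=e_b$ and at least $3q/4$ indices are good. For each $s$, at least $q/2$ indices $x$ have both $x$ and $x+e_s$ good. For those indices,

$$(-1)^{b\cdot x}E_{s,x}U_s=m_{s,x}=(-1)^{b\cdot x+b_s}E_{s,x}V_s.$$

Hence $V_s=(-1)^{b_s}U_s$ for all $s$. This determines every $v^s$ and proves part 1.

If all indices are good, then also $m_{s,x}=(-1)^{b\cdot x}E_{s,x}U_s$ for every $s,x$. Conversely, these values make every index good. Part 2 follows. ∎

**Proposition 5 (table lookup).** *Let $2\le p\le q$ be powers of two. There is a set $\mathcal J$ of size $q^4p^2$, with fixed names, such that every $A:\mathcal J\to\{\pm1\}$ has a verifier with $d=O(q^2)$ and $\log H=O(\log q+p^2)$. Here $d$ and $H$ depend only on $p,q$.*

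*Proof.* Let $\mathcal J=[q^2]\times[q^2]\times[p^2]$, and apply Lemma 3 with $k=p^2$. For each $(u_1,u_2)$, choose a Boolean point $g^{u_1u_2}\in\mathcal C_k$ satisfying

$$2g^{u_1u_2}_{u_3}-1=A(u_1,u_2,u_3)\qquad(u_3\in[p^2]).$$

Define the table $Z_{u_1u_2}=\langle\omega,g^{u_1u_2}\rangle$.

The variables are a vector $g\in\mathbb R^{16p^2}$, five selectors, and the new variables of four switches:

- A selector $\alpha\in\mathbb R^{q^2}$ represents $u_1$.
- Selectors $\beta,\beta'\in\mathbb R^q$ represent the two base-$q$ digits of $u_2$. They control successive switches, with block lengths $q$ and $1$, applied to $Z^\top\alpha$. Call the final output $z$.
- Selectors $\tau,\tau'\in\mathbb R^p$ represent the two base-$p$ digits of $u_3$. They control successive switches, with block lengths $p$ and $1$, applied to the first $p^2$ coordinates of $g$. Call the final output $z'$.

A test is drawn from one of ten equally likely families: the five selector tests, the four switches, and the Boolean test for $g$. Append to every test the equations stating that the selectors sum to $1$, that $g\in\mathcal C_k$, and that $z=\langle\omega,g\rangle$. Each family then passes with probability at most $1/2$.

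The answer form is $2z'-1$. The name forms are the characters $\chi_x$ of the five selectors, repeated equally so that each selector contributes $q^2$ forms. Let $\psi_u$ be their values when the selectors are the basis vectors representing $u$. These names do not depend on $A$.

There are $O(q^2)$ variables, and all coefficients are at most $q^{O(1)}2^{O(p^2)}$. Choose an admissible height $H\ge320q^2$ of this order. The honest point for $u$ uses the corresponding basis vectors, $g=g^{u_1u_2}$, and the assignments in Lemma 4(2). It satisfies V1, since its failed tests have flags in $\{\pm1,\pm2\}$.

For V2, suppose $w$ names $u$ and $\pi(w)>1/2-\delta$. The appended equations hold, and every family passes with probability greater than $1/2-10\delta$. So all selectors are basis vectors, all switches select correctly, and $g$ is almost Boolean.

If any selector disagreed with $u$, half its characters would have the opposite sign. This is a tenth of all name forms, which is impossible because $w$ names $u$. Thus $\langle\omega,g\rangle=z=Z_{u_1u_2}$. Lemma 3(3) gives $g=g^{u_1u_2}$, and the answer is $A(u)$.

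For V3, suppose further that $\pi(w)>1/2-1/H$. Each switch passes with probability greater than $1/2-10/H>1/2-1/(2q)$. Lemma 4(2) determines all remaining variables, so $w=w_u$. ∎

**Proposition 6 (inner products).** *There are fixed names for $\mathcal J=\{0,1\}^k$ with the following property. For every $Q\ge2$, $z\in\{0,\dots,Q-1\}^k$ and $F:\{0,\dots,kQ\}\to\{\pm1\}$, the function $A(u)=F(\langle z,u\rangle)$ has a verifier with $d,H=O(kQ)$, depending only on $k,Q$.*

*Proof.* Choose a Boolean extension $g^u\in\mathcal C_k$ of each $u$, and let $\psi_u=2g^u-\mathbf 1$. The variables are $g\in\mathbb R^{16k}$ and a selector $(\alpha_c)_{c=0}^{kQ}$. Use the Boolean test for $g$ and the selector test for $\alpha$ with equal probability, appending

$$g\in\mathcal C_k,\qquad\sum_c\alpha_c=1,\qquad\sum_cc\,\alpha_c=\sum_{l\le k}z_lg_l.$$

The name forms are $2g_l-1$, and the answer form is $\sum_cF(c)\alpha_c$. The honest point $(g^u,e_{\langle z,u\rangle})$ satisfies V1.

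Suppose $w$ names $u$ and $\pi(w)>1/2-\delta$. Then $\alpha$ is a basis vector, and less than a $4\delta$ fraction of $g$ is non-Boolean. Less than a $\delta$ fraction of its coordinates are Boolean and different from those of $g^u$. Since $5\delta<10^{-6}$, Lemma 3(1) gives $g=g^u$. The last equation then determines $\alpha$. Thus $w=w_u$, which proves V2 and V3. ∎

## Appendix D: Proofs of the Lower Bounds

**Proof of Theorem 3.2.** For a small absolute constant $c_0$, take the largest powers of two with $q^2\le c_0D$ and $p^2\le c_0\min\{B,D\}$. If $C$ is large enough, then $2\le p\le q$, and the verifiers of Proposition 5 satisfy $5d+6\le D$ and $3^{10}H^3\le2^B$. Moreover, $|\mathcal J|=q^4p^2\ge c\Lambda\ge1$ with $c=(c_0/4)^3$.

Assign a different element of $\mathcal J$ to each distinct column of $A$. Each row defines a function on the assigned elements, which we extend arbitrarily to $\mathcal J$. Apply Propositions 5 and 2, padding with zero features. ∎

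**Proof of Corollary 3.3.** Put $M=\min\{n,\lfloor c\Lambda\rfloor\}$, and partition the columns into $M$ groups of size at most $2n/M$. Give each pair of a row and a group an independent fair sign. Every resulting matrix $A$ is realized by Theorem 3.2.

An evaluation reveals at most one sign. After $nM/8$ evaluations, the revealed signs cover at most $n^2/4$ entries. At least $n^2/2$ off-diagonal entries remain uncovered.

Condition on the algorithm's randomness and transcript. The unrevealed signs are still independent and fair. Predict them entrywise by thresholding $\hat S$ at $\bar s$. Negating all unrevealed signs exchanges right and wrong predictions on the uncovered entries. So with probability at least $1/2$, at least $n^2/4$ predictions are wrong. Each has error at least $\gamma$, which gives $\operatorname{err}(\hat S,S)\ge\gamma/2$.

Averaging over $A$ gives the lower bound. The upper bound follows from Theorem 3.1 or from evaluating every entry. ∎

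**Proof of Theorem 4.1.** Apply Propositions 6 and 2 with $Q=2$ and $F(c)=(-1)^c$. This realizes $W$ at width $O(k)$ and precision $O(\log k)$.

All singular values of $W$ equal $\sqrt n$. The matrix $S$ differs from $\bar s\mathbf 1\mathbf 1^\top+\gamma W$ by a diagonal matrix of Frobenius norm at most $\sqrt n$. If $\operatorname{rank}X<n/2$, then $X-\bar s\mathbf 1\mathbf 1^\top$ has rank at most $n/2$. The Eckart–Young theorem gives

$$\operatorname{err}(X,S)\ge\gamma/\sqrt2-1/\sqrt n,$$

which proves part 1 for large $n$.

The pair $(P_\Omega(Y),0)$ is feasible in (1), so $\|\hat X\|_*\le\|P_\Omega(Y)\|_*\le\sqrt{n|\Omega|}$. Hence $\langle\hat X,W\rangle\le n\sqrt{|\Omega|}$. The matrix $W$ has $(n^2+n)/2$ positive entries and $n/2$ negative diagonal entries, so $\langle Y^*,W\rangle=n^2/2$. Since $\|W\|_F=n$, the Cauchy–Schwarz inequality gives

$$\|Y^*-\hat X\|_F\ge n/2-\sqrt{|\Omega|}.$$

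This is part 2.

Every entry of $S$ is at least $\gamma$ away from $\bar s$. Apply Theorem 3.1 with error $\gamma\varepsilon$ and threshold at $\bar s$. Since $\Lambda=O(\log^2n\log\log n)$, part 3 follows. ∎

**Proof of Theorem 4.2.** Choose independent uniform $z_i,u_j\in\mathbb Z_Q^m$, and let $A_{ij}$ be the rounded bit of $\langle z_i,u_j\rangle$, written as a sign.

Expand $u_j$ in binary, using $k=m\lceil\log_2Q\rceil$ bits. Each row of $A$ is then a function of an inner product with weights in $\{0,\dots,Q-1\}$. Propositions 6 and 2 realize $A$ at width $O(kQ)=\operatorname{poly}(m)$ and precision $O(\log m)$. Take $n$ to be a sufficiently large fixed power of $m$, so that the width is at most $n^a$.

Replace the rows one at a time by uniform signs. The assumption makes consecutive distributions indistinguishable, because the other rows can be generated from the $u_j$. Thus $A$ is indistinguishable from a uniform sign matrix.

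Given either matrix, we can simulate the proposed algorithm within its time and query limits, answering $\bar s+\gamma A_{ij}$ off the diagonal and $1$ on it. We can then test whether its error is below $\gamma/2$. For the rounded inner products, the test accepts with probability at least $2/3$. For a uniform matrix, the proof of Corollary 3.3 with $M=n$ bounds this probability by $1/2$. This contradicts indistinguishability. ∎
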